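# A Short Proof of Selection Consistency for Stepwise Search in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An, Huang, Yao and Zhang (2008) showed that forward addition followed by backward deletion, both stopped by their criterion BICP, identifies a sparse linear model whose nonzero coefficients may be as small as a multiple of $\sqrt{(\log p)/n}$. We give a simpler, self-contained proof of their main theorem, with the same constants and fewer hypotheses. The search is shown to stay inside a deterministic family of models of dimension $o(\log p)$, whose size is below the original bound by a power of $p$. One crude chi-square bound then controls the noise in both stages at once. No estimate for the $t$-distribution and no separate probabilistic analysis of backward deletion are needed. The additional condition originally imposed for backward deletion turns out to be unnecessary.

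**Keywords:** backward deletion, BICP, forward addition, selection consistency, sparsity, stepwise regression.

## 1 Introduction

Stepwise regression remains easy to compute when the number $p$ of candidate variables far exceeds the sample size $n$. It is harder to analyze, because each test is made in a model that the same data have already selected. A union bound over all models of size $k$ inflates the noise level by a factor of order $\sqrt k$. This is too costly when the penalty per variable is near $2(\log p)/n$.

An, Huang, Yao and Zhang (2008), hereafter AHYZ, overcame this difficulty by confining the search to a deterministic family of nearly greedy paths. Their main result, Theorem 2 of that paper, gives screening consistency after forward addition and exact selection after backward deletion. They bound the size of the family by $p^{\eta_1}$, where $\eta_1$ is a constant in their conditions. The permitted penalty and signal strength match this exponent exactly, so their proof needs sharp normal and $t$ tail estimates. It treats five events in turn, and the backward stage requires a second count of models and an extra hypothesis.

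Our proof rests on two further consequences of the same conditions. First, the search is closer to being greedy than the original argument shows. Its paths are therefore shorter by a fixed factor, and the number of possible final models is at most $p^\alpha$ for a constant $\alpha<\eta_1$. Second, these models have dimension $o(\log p)$. Together, these facts let us bound the *entire projection of the noise* on each model, in place of individual test statistics. Such a bound passes to all submodels at no cost. On the resulting event, BICP can always be lowered by adding some missing true variable, and it is raised by any addition once none is missing. Both stages of the algorithm can be read off from this statement.

The deterministic part is also shorter. AHYZ bound the number of steps by splitting the path at the entry times of true variables and applying Stirling's formula. We use three telescoping sums.

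The idea of a deterministic family of nearly greedy paths, counted through upper sparse eigenvalues, is due to AHYZ, and we retain it. Our Lemma 1 is a variant of their Lemma 1 and of the eigenvalue bound for the submodularity ratio in Das and Kempe (2011). Logarithmic bounds on the number of greedy steps go back at least to Natarajan (1995). We prove every such fact that we use.

Other analyses of forward regression address different statements. Wang (2009) studied screening. Ing and Lai (2011) proved selection consistency for the orthogonal greedy algorithm with another criterion and a trimming step. Kozbur (2017) bounded the prediction error and model size without a condition on the smallest coefficient, using a stopping threshold that depends on sparse eigenvalues. Chen, Gao, Jiang and Tsay (2025) analyzed a ratio stopping rule for signals of larger order than $\sqrt{(\log p)/n}$. We know of no earlier proof of the AHYZ theorem other than the original one.

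Section 2 describes the procedure and states the deterministic bounds. Section 3 states the consistency theorem and compares it with the original. The Appendix contains the proofs.

## 2 Methodology

### 2.1 Model

We observe

$$\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon,\qquad \boldsymbol\mu=\mathbf X\boldsymbol\beta,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I_n), \tag{1}$$

where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is deterministic, $\|\mathbf x_j\|^2=n$, and $\sigma>0$ is fixed. The design and coefficients depend on $n$, and $p\to\infty$ as $n\to\infty$. Write

$$I=\{j:\beta_j\ne0\},\qquad d=|I|\ge1,\qquad \beta_*=\min_{j\in I}|\beta_j|.$$

A model $J\subseteq\{1,\dots,p\}$ is *complete* if $J\supseteq I$, and *incomplete* otherwise. We abbreviate $J\cup\{j\}$ to $J+j$. Let $\mathbf P_J$ be the orthogonal projection onto the span of the columns of $\mathbf X_J=(\mathbf x_j)_{j\in J}$, and let $\mathbf P_J^\perp=\mathbf I_n-\mathbf P_J$. Let $\mathbf u_{J,j}$ be the unit vector along $\mathbf P_J^\perp\mathbf x_j$, or zero if that vector vanishes. For every $\mathbf v\in\mathbb R^n$,

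$$\|\mathbf P_J^\perp\mathbf v\|^2-\|\mathbf P_{J+j}^\perp\mathbf v\|^2=(\mathbf u_{J,j}'\mathbf v)^2. \tag{2}$$

### 2.2 Algorithm

For a constant $\eta_0$, the adjusted criterion of AHYZ is

$$\mathrm{BICP}(J)=\log\big(\|\mathbf P_J^\perp\mathbf y\|^2/n\big)+\lambda|J|,\qquad \lambda=2(1+\eta_0)(\log p)/n. \tag{3}$$

Their procedure has two stages, in which ties may be broken arbitrarily.

**Stage I – Forward addition.** Start from the empty model. At the current model $J$, choose $j\notin J$ to maximize $|\mathbf u_{J,j}'\mathbf y|$. Accept the first choice unconditionally, and continue while each addition strictly lowers BICP. Call the result $\widehat I_1$ and put $\widetilde k=|\widehat I_1|$.

**Stage II – Backward deletion.** Start from $\widehat I_1$. Repeatedly remove the variable whose removal least increases the residual sum of squares, as long as BICP does not rise. Call the result $\widehat I_2$.

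By (2) and (3), for $j\notin J$ the difference $\mathrm{BICP}(J+j)-\mathrm{BICP}(J)$ has the same sign as

$$h_J-(\mathbf u_{J,j}'\mathbf y)^2,\qquad\text{where } h_J=(1-e^{-\lambda})\|\mathbf P_J^\perp\mathbf y\|^2. \tag{4}$$

### 2.3 Performance of the forward search: deterministic bounds

Let $\phi_{\min}(J)$ and $\phi_{\max}(J)$ be the extreme eigenvalues of $\mathbf X_J'\mathbf X_J/n$. Put $\phi_0=1$ and

$$\psi_k=\min_{|J|\le k}\phi_{\min}(J\cup I),\qquad \phi_k=\min_{|J|=k}\phi_{\min}(J),\qquad \phi_k^*=\max_{|J|=k}\phi_{\max}(J).$$

Fix constants $\gamma\in(0,1)$ and $c_*>0$. As in AHYZ, let $k_1^*$ and $k_2^*$ be positive integers with

$$d\log\Big(\frac{e\|\boldsymbol\mu\|^2}{c_*dn\beta_*^2}\Big)+1+\log\sqrt{\frac d{2\pi}}\le(1-\gamma)^2\sum_{k=0}^{k_1^*-1}\psi_k, \tag{5}$$

$$\min\Big\{\frac{\|\boldsymbol\mu\|^2}{n\beta_*^2},\frac{d(d+1)}2\Big\}\le(1-\gamma)^2\sum_{k=0}^{k_2^*-1}\psi_k^2. \tag{6}$$

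Set $k^*=\min(k_1^*,k_2^*)$, assume throughout that $c_*\le\psi_{k^*-1}$, and define

$$m_k=\inf\{m:\ d\phi_m^*/m<(1-\gamma)^2\phi_{k-1}\psi_k\}. \tag{7}$$

Both $\psi_k$ and $\phi_k$ are nonincreasing and at most 1, while $\phi_m^*\ge1$. Hence $c_*\le1$, and $m_k$ is nondecreasing and greater than $d$.

For any model $J$, put

$$\mathbf r_J=\mathbf P_J^\perp\boldsymbol\mu,\qquad R_J=\|\mathbf r_J\|^2,\qquad T_J=\frac1n\sum_{i\in I}\|\mathbf P_J^\perp\mathbf x_i\|^2.$$

Thus $R_J$ measures what remains of the signal, and $T_J$ what remains of the true columns. If $J$ is incomplete and $|J|<k^*$, both are positive by Lemma 1 below, and we define

$$g_J=(\psi_{|J|}R_J/T_J)^{1/2}.$$

Fix $\delta\in(0,\gamma]$. An index $j$ is *admissible* at such a model $J$ if

$$|\mathbf u_{J,j}'\boldsymbol\mu|>(1-\delta)g_J. \tag{8}$$

A *chain* of length $k\le k^*$ is a sequence $\emptyset=J_0\subset\dots\subset J_k$ in which each step adds an admissible index to an incomplete model. Let $K$ be the greatest length of a chain, and let $\mathscr A$ be the family of complete models at which chains end. None of these objects depends on the noise.

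**Theorem 1.** *Let $\theta=(1-\gamma)^2/(1-\delta)^2\le1$.*

*(i) $K<\theta k^*$ and $(1-\gamma)c_*\sqrt K\le d$.*

*(ii) Every model in a chain is contained in a member of $\mathscr A$.*

*(iii) $\log|\mathscr A|\le\theta\sum_{k=1}^{k^*}\log m_k$. If $c_*=1$, then $\mathscr A=\{I\}$.*

## 3 Main theoretical result

In the following conditions, $M_0$, $M_1$, $\eta_0$ and $\eta_1$ are positive constants.

**C1** (Signal strength and sparsity). We have $(\log p)/n\to0$ and

$$\beta_*\ge M_0\sigma\sqrt{2(\log p)/n},\qquad \sum_{k=1}^{k^*}\log m_k\le\eta_1\log p,\qquad d\le\frac{M_1n}{2\log p}, \tag{9}$$

where

$$M_0\ge\frac{\sqrt{1+\eta_1}+\sqrt{\eta_1}}{c_*\gamma},\qquad c_*M_0^2M_1<\frac{(c_*M_0-\sqrt{\eta_1})^2}{1+\eta_0}-1. \tag{10}$$

**C2** (Penalty). Both stages use (3) with $\eta_0\ge\eta_1$.

**Theorem 2.** *Assume C1 and C2, and let $\widehat\sigma_\ell^2=\|\mathbf P_{\widehat I_\ell}^\perp\mathbf y\|^2/(n-|\widehat I_\ell|)$ for $\ell=1,2$. Then, for every $\epsilon>0$,*

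$$P\big\{\widehat I_1\supseteq I,\ \widetilde k<k^*,\ |\widehat\sigma_1-\sigma|\le\epsilon\big\}\to1, \tag{11}$$

*and*

$$P\{\widehat I_2=I\}\to1. \tag{12}$$

*Consequently the estimators*

$$\widehat{\boldsymbol\mu}=\mathbf P_{\widehat I_2}\mathbf y,\qquad \widehat{\boldsymbol\beta}=(\mathbf X_{\widehat I_2}'\mathbf X_{\widehat I_2})^{-1}\mathbf X_{\widehat I_2}'\mathbf y,\qquad \widehat\sigma_2^2$$

*are efficient: with probability tending to one, they equal the least squares estimators computed with $I$ known.*

**Remark 1.** (i) These are all the conclusions of Theorem 2 of AHYZ. That theorem also assumes $k^*(\log p)/n=O(1)$ and $k^*/n\to0$. For (12), it further assumes their condition C3:

$$\log(k^*!)\le\eta_2\log p,\qquad \eta_1+\eta_2\le\min\{1+\eta_0,\ c_*(M_0/2)^2\}.$$

We use none of these assumptions. We allow $\eta_0=\eta_1$ and equality in the first part of (10), as they do.

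(ii) The statement and the proof in AHYZ differ in three small ways. Their derivation of (6) has a factor $\phi_{\max}(I)$ in front of $d(d+1)/2$. Their counting argument uses $\phi_k\psi_{k-1}$ where (7) has $\phi_{k-1}\psi_k$. Their step bound gives $\widetilde k\le k^*$ rather than $\widetilde k<k^*$. We prove the statement as printed. Our proof also covers the alternative versions of (6) and (7), because $\phi_{\max}(I)\ge1$ and both products are at most $\phi_{k-1}\psi_{k-2}$.

(iii) AHYZ have a separate result, their Theorem 3, for $\eta_0=0$ and highly sparse models. We do not treat it here.

## 4 Appendix

Both theorems use the following lemma, which we apply first to the signal and later to the data.

**Lemma 1.** *Let $J$ be incomplete with $|J|<k^*$. Put $B=I\setminus J$ and $\psi=\psi_{|J|}\ge c_*$. Then*

$$\psi\le T_J\le d,\qquad R_J\ge\psi n\|\boldsymbol\beta_B\|^2\ge\psi n\beta_*^2\max(1,T_J), \tag{13}$$

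*and, for every $\mathbf v\in\mathbb R^n$,*

$$\max_{i\in B}|\mathbf u_{J,i}'\mathbf v|\ge g_J\,|\mathbf r_J'\mathbf v|/R_J. \tag{14}$$

**Proof of Lemma 1.** If $S$ is disjoint from $J$, then $\mathbf P_J^\perp\mathbf X_S\mathbf b=\mathbf X_S\mathbf b-\mathbf X_J\mathbf c$ for some $\mathbf c$. Hence

$$\|\mathbf P_J^\perp\mathbf X_S\mathbf b\|^2\ge n\phi_{\min}(J\cup S)\|\mathbf b\|^2. \tag{15}$$

This gives $\psi|B|\le T_J\le|B|$. Since $\mathbf r_J=\mathbf P_J^\perp\mathbf X_B\boldsymbol\beta_B$, it also gives the rest of (13).

Next, $\mathbf r_J=\sum_{i\in B}\beta_i\|\mathbf P_J^\perp\mathbf x_i\|\mathbf u_{J,i}$. By the Cauchy–Schwarz inequality, the absolute values of these coefficients sum to at most

$$\|\boldsymbol\beta_B\|\sqrt{nT_J}\le\sqrt{R_JT_J/\psi}=R_J/g_J.$$

This proves (14). □

**Proof of Theorem 1.** (i) Consider one step $J\to J+j$ of a chain, with $B$ and $\psi$ as in Lemma 1. Put $a=(1-\delta)^2$, and write $R,T$ and $R^+,T^+$ for the values before and after the step. By (2) and (8),

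$$R-R^+>a\psi R/T. \tag{16}$$

By (13), $T/R$ is at most $d/R$ and at most $1/(\psi n\beta_*^2)$. Hence

$$a\psi<\int_{R^+}^R\min\Big\{\frac dt,\frac1{c_*n\beta_*^2}\Big\}dt,\qquad a\psi^2<\frac{R-R^+}{n\beta_*^2}. \tag{17}$$

Also, (2), the Cauchy–Schwarz inequality and (13) give

$$R-R^+=\Big(\sum_{i\in B}\beta_i\mathbf u_{J,j}'\mathbf x_i\Big)^2\le n\|\boldsymbol\beta_B\|^2(T-T^+)\le\frac R\psi(T-T^+).$$

Comparison with (16) shows that $s=a\psi^2/T$ is less than $T-T^+$. Moreover $s\le1$, because $T\ge\psi$. Therefore

$$a\psi^2=sT\le\int_{T-s}^T(t+\tfrac12)\,dt<\int_{T^+}^T(t+\tfrac12)\,dt. \tag{18}$$

By (14) with $\mathbf v=\boldsymbol\mu$, an admissible index exists at every incomplete model of size less than $k^*$. In particular $K\ge1$. Sum (17) and (18) along a chain of length $K$. Since $T_\emptyset=d$ and $R_\emptyset=\|\boldsymbol\mu\|^2\ge c_*dn\beta_*^2$, we obtain

$$a\sum_{k=0}^{K-1}\psi_k<d\log\Big(\frac{e\|\boldsymbol\mu\|^2}{c_*dn\beta_*^2}\Big),\qquad a\sum_{k=0}^{K-1}\psi_k^2<\min\Big\{\frac{\|\boldsymbol\mu\|^2}{n\beta_*^2},\frac{d(d+1)}2\Big\}. \tag{19}$$

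The last bound gives $(1-\gamma)^2c_*^2K\le d^2$.

Now let $w_k=\psi_k$ if $k^*=k_1^*$, and $w_k=\psi_k^2$ otherwise. Compare (19) with (5) or (6), noting that $1+\log\sqrt{d/(2\pi)}>0$. As $w_k$ is nonincreasing and $K\le k^*$,

$$\sum_{k=0}^{K-1}w_k<\theta\sum_{k=0}^{k^*-1}w_k\le\frac{\theta k^*}K\sum_{k=0}^{K-1}w_k.$$

Thus $K<\theta k^*$.

(ii) By (i), every chain has length less than $k^*$. As noted above, it can then be extended whenever its last model is incomplete. Repeating this leads to a member of $\mathscr A$.

(iii) We may assume that $m_{k^*}$ is finite when proving the bound. Let $2\le k\le K$, and let $j$ be admissible at a model $J$ of size $k-2$. By (15), (8) and (7),

$$(\mathbf x_j'\mathbf r_J)^2=\|\mathbf P_J^\perp\mathbf x_j\|^2(\mathbf u_{J,j}'\boldsymbol\mu)^2\ge n\phi_{k-1}(1-\gamma)^2\psi_{k-2}\frac{R_J}d>\frac{n\phi^*_{m_k}R_J}{m_k}.$$

The sum of $(\mathbf x_j'\mathbf r_J)^2$ over any $m_k$ indices is at most $n\phi_{m_k}^*R_J$. So at most $m_k-1$ indices are admissible at $J$. Counting the option to stop, there are at most $\prod_{k=2}^Km_k$ chains of length less than $K$. Every member of $\mathscr A$ equals $J\cup I$, where $J$ is the next-to-last model of its chain. Since $m_k$ is nondecreasing,

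$$\log|\mathscr A|\le\sum_{k=2}^K\log m_k\le\frac{K-1}{k^*-1}\sum_{k=2}^{k^*}\log m_k\le\theta\sum_{k=1}^{k^*}\log m_k.$$

Finally, let $c_*=1$. Then $\psi_1=1$, because $k^*>K\ge1$. A Gram matrix with unit diagonal and smallest eigenvalue 1 is the identity, so each $\mathbf x_j$ with $j\notin I$ is orthogonal to $\mathbf X_I$. Such an index is never admissible at a subset of $I$. Hence $\mathscr A=\{I\}$. □

**Proof of Theorem 2.** Put $\tau=\sigma\sqrt{2\log p}$ and $M=c_*M_0$. Apply Theorem 1 with

$$\delta=\big(\sqrt{1+\eta_1}+\sqrt{c_*\eta_1}\big)/M.$$

By (10), $\delta\le\gamma$. If $c_*<1$ the inequality is strict, so $\theta<1$. If $c_*=1$, then $|\mathscr A|=1$. In either case, (9) gives

$$|\mathscr A|\le p^\alpha\quad\text{for a constant }\alpha\in[0,\eta_1).$$

Since $m_k>d\ge(1-\gamma)c_*\sqrt K$, (9) also gives

$$(K-1)\log\{(1-\gamma)c_*\sqrt K\}\le\eta_1\log p.$$

Therefore $K=o(\log p)$.

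*Step 1. The noise.* Fix $\eta\in(\alpha,\eta_1)$. Let $\Omega$ be the event that $\big|\|\boldsymbol\varepsilon\|^2/(n\sigma^2)-1\big|\le n^{-1/4}$ and

$$\|\mathbf P_A\boldsymbol\varepsilon\|^2\le\eta\tau^2,\qquad \|\mathbf P_{A+j}\boldsymbol\varepsilon\|^2\le(1+\eta)\tau^2\qquad\text{for all }A\in\mathscr A,\ j\le p. \tag{20}$$

Fix $t<1$ with $t(1+\eta)>1+\alpha$. Then also $t\eta>\alpha$. Since $E\exp(t\chi_r^2/2)=(1-t)^{-r/2}$, the inequalities of Chebyshev and Markov give

$$P(\Omega^c)\le2n^{-1/2}+(1-t)^{-(K+1)/2}\big\{p^{\alpha-t\eta}+p^{1+\alpha-t(1+\eta)}\big\}.$$

This tends to zero because $(1-t)^{-(K+1)/2}=p^{o(1)}$. The rest of the proof is deterministic. We work on $\Omega$, and all $o(1)$ terms are uniform over $\Omega$ and the models considered.

*Step 2. One move.* Let $J\subseteq A\in\mathscr A$, so that $|J|\le K<k^*$. We claim that the following hold for large $n$.

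(a) If $J$ is complete, every addition to $J$ strictly raises BICP.

(b) If $J$ is incomplete, adding some $i\in I\setminus J$ strictly lowers BICP.

(c) If $J$ is incomplete, every maximizer $j$ of $|\mathbf u_{J,j}'\mathbf y|$ is admissible at $J$.

The vector $\mathbf r_J$ lies in the span of $\mathbf X_A$, and $\mathbf u_{J,j}$ lies in the span of $\mathbf X_{A+j}$. Thus (20) gives

$$\|\mathbf P_J\boldsymbol\varepsilon\|\le\tau\sqrt\eta,\qquad |\mathbf r_J'\boldsymbol\varepsilon|\le\tau\sqrt{\eta R_J},\qquad |\mathbf u_{J,j}'\boldsymbol\varepsilon|\le\tau\sqrt{1+\eta}. \tag{21}$$

Since $\tau^2=o(n)$,

$$\|\mathbf P_J^\perp\mathbf y\|^2=R_J+\|\boldsymbol\varepsilon\|^2+2\mathbf r_J'\boldsymbol\varepsilon-\|\mathbf P_J\boldsymbol\varepsilon\|^2=(1+o(1))(R_J+n\sigma^2). \tag{22}$$

As $\lambda\to0$, the threshold in (4) is therefore

$$h_J=(1+o(1))(1+\eta_0)\{\tau^2+2R_J(\log p)/n\}. \tag{23}$$

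If $J$ is complete, then $\mathbf u_{J,j}'\boldsymbol\mu=0$. So $(\mathbf u_{J,j}'\mathbf y)^2\le(1+\eta)\tau^2<h_J$, because $\eta<\eta_0$. This proves (a).

Let $J$ be incomplete. By (9) and (13),

$$\tau\le g_J/M,\qquad \tau\le\sqrt{c_*R_J}/M,\qquad 2R_J(\log p)/n\le M_1R_J/d\le M_1g_J^2/c_*. \tag{24}$$

Apply (14) with $\mathbf v=\mathbf y$. Since $\mathbf r_J'\mathbf y=R_J+\mathbf r_J'\boldsymbol\varepsilon$, (21) and (24) give

$$\max_{i\in I\setminus J}|\mathbf u_{J,i}'\mathbf y|\ge g_J\big(1-\tau\sqrt{\eta/R_J}\big)\ge(M-\sqrt{c_*\eta})\,g_J/M. \tag{25}$$

On the other hand, (23), (24) and the strict inequality in (10) give

$$h_J\le(1+o(1))(1+\eta_0)(1+c_*M_0^2M_1)\,g_J^2/M^2<(M-\sqrt{\eta_1})^2g_J^2/M^2.$$

Since $\sqrt{c_*\eta}<\sqrt{\eta_1}<M$, this proves (b). For a maximizer $j$, (25), (21) and (24) give

$$|\mathbf u_{J,j}'\boldsymbol\mu|\ge|\mathbf u_{J,j}'\mathbf y|-\tau\sqrt{1+\eta}\ge\Big(1-\frac{\sqrt{c_*\eta}+\sqrt{1+\eta}}M\Big)g_J>(1-\delta)g_J.$$

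This proves (c).

*Step 3. The two stages.* Suppose that the forward path so far is a chain, as it is at the start. By Theorem 1(ii), Step 2 applies to its last model. If that model is incomplete, the next addition is accepted by (b) and extends the chain by (c). The path therefore reaches a complete model $A\in\mathscr A$, and it stops there by (a). Thus $\widehat I_1=A\supseteq I$ and $\widetilde k\le K<k^*$. Since $R_A=0$ and $K=o(n)$, (22) gives $\widehat\sigma_1^2=(1+o(1))\sigma^2$. This proves (11).

Now let $I\subseteq J\subseteq A$ and $j\in J$, and apply Step 2 to $J\setminus\{j\}$. If $j\notin I$, removing $j$ strictly lowers BICP, by (a). If $j\in I$, it is the only true variable missing from $J\setminus\{j\}$, so removing it strictly raises BICP, by (b). Stage II chooses the removal with the smallest resulting BICP. Hence it removes the elements of $A\setminus I$ one at a time and then stops at $I$. This proves (12). On the event $\widehat I_2=I$, the three estimators are those computed with $I$ known. □
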